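# Optimal primal-dual rates for weakly convex functions with global proximal oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study saddle point problems with a $\rho$-weakly convex primal function, bounded domains and at least one saddle point. Bednarczuk and Tran showed that their abstract convex Chambolle–Pock algorithm has ergodic error $O(1/N+\rho)$, provided its curvature coefficient always stays above a threshold. On problems satisfying this hypothesis, we prove that the best worst-case primal error after $N$ global proximal calls has order $1/N+\min\{\rho,N^{-1/2}\}$. The lower bound holds for all randomized methods when the dimension is unrestricted. We also determine the optimal order of the dual error, and of both errors when the hypothesis is dropped.

## 1 Introduction

Consider the saddle point problem

$$
\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=f(x)+\langle Lx,y\rangle-g^*(y),\tag{SP}
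$$

where $X,Y$ are Euclidean spaces, $L$ is linear, $g$ is convex, and $f$ is $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex. We assume that a saddle point exists, that $\|L\|\le1$, and that the domains of $f$ and $g^*$ lie in the unit balls.

Bednarczuk and Tran [1] treat $f$ as a supremum of quadratic functions and adapt the Chambolle–Pock algorithm [2] accordingly. Their primal step carries a coefficient $a_n$, which must decrease when the iterates meet negative curvature. If $a_n$ stays above a threshold forever, we call the run *admissible*. For such runs, the proof of [1, Theorem 3.7] bounds the gap at the averaged iterates by $O(1/N)$ plus a term of order $\rho$ that does not vanish.

*Our aim is to find out how far this bound can be improved, by any method that uses the same kind of proximal information.*

We allow exact global minimization of $f-\phi$ and $g^*-\phi$ for every quadratic $\phi=-a\|\cdot\|^2+\langle q,\cdot\rangle$, with $a$ of either sign. The optimal worst-case errors after $N$ calls, over all dimensions and up to universal constants, are as follows (Theorem 5.3).

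| | The run of [1] is admissible | Only a saddle point is assumed |
|---|---|---|
| Primal error | $\frac1N+\min\{\rho,\frac1{\sqrt N}\}$ | $\frac1N+\min\{\rho,1\}$ |
| Dual error | $\frac1N$ | $\frac1N+\min\{\rho,\frac1{\sqrt N}\}$ |

The main contribution is the upper left entry. For small $\rho$ it describes a plateau. Error $\rho$ is reached after about $1/\rho$ calls, and no method gains more than a constant factor until about $1/\rho^2$ calls. The bound of [1] is therefore optimal up to $N\approx\rho^{-2}$. Beyond that point the best iterate is optimal, while the averaged iterate keeps a worst-case error of order $\rho$. On our hard instances the algorithm runs with $a_n\equiv0$ and never meets any nonconvexity.

For convex problems the order $1/N$ is known. See [2] for the upper bound, and Ouyang and Xu [3] and Woodworth and Srebro [4] for lower bounds. For weakly convex $f$, Chambolle–Pock methods converge locally under sharpness [5], and to critical points when $g$ is smooth and a Kurdyka–Łojasiewicz condition holds [6, 7]. Recent lower bounds for weakly convex and nonconvex minimax problems [8, 9, 10] concern stationarity. We know of no earlier bound that determines the dependence on $\rho$ of the global error in (SP).

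Our main construction uses two known ingredients. One is the random chain with small slack of [4]. The other is a slow spiral, of the kind that gives $N^{-1/2}$ lower bounds for particular methods [11, 12]. The new step is a nonconvex term that couples them, vanishes along the run, and stays hidden from a global oracle. This turns the slowness of one trajectory into a lower bound for every method.

Section 2 fixes the model and Section 3 gives the upper bounds. Section 4 proves the lower bound for admissible runs. Section 5 treats general instances and collects the results.

## 2 Preliminaries

### 2.1 Weakly convex saddle point problems

We write $\iota_C$ for the indicator function of a set $C$, and $t_+=\max\{t,0\}$.

**Assumption 2.1.**

1. $f$ is proper, lsc and $\rho$-weakly convex, and $g$ is proper, lsc and convex.
2. $\operatorname{dom}f$ and $\operatorname{dom}g^*$ lie in the closed unit balls, and $\|L\|\le1$.
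3. $\mathcal L$ has a saddle point $(x^*,y^*)$.

Let $\mathcal S_\rho$ be the class of these instances, in all finite dimensions. Put

$$
P(x)=f(x)+g(Lx)=\sup_y\mathcal L(x,y),\qquad D(y)=\inf_x\mathcal L(x,y).
$$

Then $P^*:=\mathcal L(x^*,y^*)=\min P=\max D$, and $g$ is $1$-Lipschitz. The *primal error* of $x$ is $P(x)-P^*$, and the *dual error* of $y$ is $P^*-D(y)$.

### 2.2 The $\Phi$-proximal oracle

Let $\Phi$ be the class of functions $\phi(x)=-a\|x\|^2+\langle q,x\rangle$ with $a\in\mathbb R$. To resolve ties we use the *first minimizer*, meaning the lexicographically smallest one. Our upper bounds hold for any other choice.

**Definition 2.2.** A *call* submits quadratics $\phi$ on $X$ and $\psi$ on $Y$, together with points $x,y$. It returns $Lx$, $L^*y$, and the minimum values and first minimizers of $f-\phi$ and $g^*-\psi$.

A *method* knows $\rho$ and the dimensions, makes $N$ adaptive calls, and outputs a pair $(\hat x,\hat y)$. It may be randomized, and its rules are arbitrary measurable maps. For a class $\mathcal C$, let $e_P(\mathcal C,N)$ be the infimum over methods of the supremum over $\mathcal C$ of the expected primal error. Define $e_D(\mathcal C,N)$ in the same way.

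We use the following bound [13, Lemma 2.2]. If $v$ is uniform on the unit sphere of $\mathbb R^d$, $q$ is fixed and $0\le t<1$, then

$$
\mathbb P\big(\langle q,v\rangle>t\|q\|\big)\le e^{-dt^2/2}.\tag{1}
$$

### 2.3 The $\Phi$-Chambolle–Pock algorithm

**Algorithm 1** ([1, Algorithm 1]). Choose $\sigma,\tau>0$ with $\sigma\tau<1$. Set $x_{-1}=x_0=0$ and $y_0=0$. For $n\ge0$, with $b_n=\frac1{2\sigma}+a_n$:

- Dual step: $y_{n+1}=\operatorname{prox}_{\tau g^*}\big(y_n+\tau L(2x_n-x_{n-1})\big)$.
- Primal step: $x_{n+1}\in\operatorname{argmin}_x\ \mathcal L(x,y_{n+1})+b_n\|x-x_n\|^2$.

The analysis in [1] requires $\phi_n-\phi_{n+1}$ to be a $\Phi$-subgradient of $\mathcal L(\cdot,y_{n+1})$ at $x_{n+1}$, where $\phi_n=-a_n\|\cdot\|^2+2b_n\langle x_n,\cdot\rangle$. Written out, this says that for all $x$,

$$
\mathcal L(x_{n+1},y_{n+1})-\mathcal L(x,y_{n+1})\le b_n\|x-x_n\|^2-b_{n+1}\|x-x_{n+1}\|^2-b_n\|x_{n+1}-x_n\|^2.\tag{2}
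$$

**Definition 2.3.** An infinite run is *admissible* if (2) holds and $1+2\sigma a_n>\sqrt{\sigma\tau}\|L\|$ for every $n$. The class $\mathcal R_\rho$ consists of the instances in $\mathcal S_\rho$ whose run with $\sigma=\tau=\frac12$ and $a_n\equiv0$ is admissible.

In an admissible run, (2) makes $x_{n+1}$ the unique minimizer in the primal step. If $f$ is convex, (2) holds with $a_n\equiv0$ by strong convexity of that step. Hence $\mathcal S_0=\mathcal R_0\subset\mathcal R_\rho\subset\mathcal S_\rho$.

The particular parameters in the definition of $\mathcal R_\rho$ are not essential. Theorem 3.1 covers every admissible run, and Remark 4.6 extends the lower bound to other step sizes.

## 3 Rates of $\Phi$-Primal-Dual Algorithms

The arguments in this section adapt standard estimates from [1, 2, 11]. Write $\tilde x_N=\frac1N\sum_{n=1}^Nx_n$ and $\tilde y_N=\frac1N\sum_{n=1}^Ny_n$.

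**Theorem 3.1.** Consider an admissible run on an instance of $\mathcal S_\rho$. Put $E=b_0+\frac1{2\tau}$ and $\theta=(\sigma\tau)^{1/4}$. Then

$$
P^*-D(\tilde y_N)\le\frac EN,\qquad P(\tilde x_N)-P^*\le\frac EN+\frac\rho2,
$$

$$
\min_{1\le n\le N}P(x_n)-P^*\le\frac{b_0}N+7\sqrt{\frac{E}{\tau(1-\theta)N}}.
$$

*Proof.* Let $\Delta x_n=x_{n+1}-x_n$ and $\Delta y_n=y_{n+1}-y_n$. Optimality of the dual step gives, for $y\in\operatorname{dom}g^*$,

$$
\mathcal L(x_{n+1},y)-\mathcal L(x_{n+1},y_{n+1})\le\langle r_n,y-y_{n+1}\rangle,\qquad r_n=\frac{\Delta y_n}\tau+L(\Delta x_n-\Delta x_{n-1}).\tag{3}
$$

The right side equals

$$
\frac{\|y-y_n\|^2-\|y-y_{n+1}\|^2-\|\Delta y_n\|^2}{2\tau}+\langle L\Delta x_n,y-y_{n+1}\rangle-\langle L\Delta x_{n-1},y-y_n\rangle+\langle L\Delta x_{n-1},\Delta y_n\rangle.
$$

Add (2) and (3) and sum over $0\le n<N$. Bound each remaining inner product by $\langle L\xi,\eta\rangle\le\frac\tau{2\theta}\|L\xi\|^2+\frac\theta{2\tau}\|\eta\|^2$. Admissibility and $\|L\|\le1$ give $b_n\|\xi\|^2\ge\frac\tau{2\theta^2}\|L\xi\|^2$. Since $\theta^{-2}-\theta^{-1}\ge1-\theta$, we obtain, for $x\in\operatorname{dom}f$,

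$$
\sum_{n=1}^N\big[\mathcal L(x_n,y)-\mathcal L(x,y_n)\big]+\frac{1-\theta}2\sum_{n=0}^{N-1}\Big(\tau\|L\Delta x_n\|^2+\frac{\|\Delta y_n\|^2}\tau\Big)\le E.\tag{4}
$$

Taking $y=y^*$ and using concavity of $\mathcal L(x,\cdot)$ gives the first bound. Weak convexity gives $f(\tilde x_N)\le\frac1N\sum_nf(x_n)+\frac\rho2$, so taking $x=x^*$ gives the second.

At $(x^*,y^*)$ the first sum in (4) is nonnegative. Therefore

$$
\sum_{n<N}\|r_n\|^2\le\frac{12E}{\tau(1-\theta)}.
$$

By (3), the inequality $\mathcal L(x^*,y_{n+1})\le P^*$, and (2),

$$
P(x_{n+1})-P^*\le2\|r_n\|+b_n\|x^*-x_n\|^2-b_{n+1}\|x^*-x_{n+1}\|^2.
$$

Averaging and applying the Cauchy–Schwarz inequality gives the third bound. ∎

Without admissibility we use convexification and the dual proximal subgradient method.

**Proposition 3.2.** On $\mathcal S_\rho$, deterministic methods with $O(N)$ calls achieve:

1. primal and dual errors at most $\rho/2+2/N$;
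2. dual error at most $2/\sqrt N$ and primal error at most $1+2/\sqrt N$.

*Proof.* For 1, replace $f$ by the convex function $f+\frac\rho2\|\cdot\|^2$. The new problem has a saddle point by the minimax theorem, and its oracle is obtained by shifting $a$. Each of $P$, $D$ and $P^*$ increases by an amount in $[0,\rho/2]$. Apply Theorem 3.1 to the new problem with $\sigma=\tau=\frac12$ and $a_n\equiv0$, so that $E=2$.

For 2, take $\tau=1/(2\sqrt N)$ and $y_0=0$, and iterate

$$
x_{n+1}\in\operatorname{argmin}\big(f+\langle L\,\cdot,y_n\rangle\big),\qquad y_{n+1}=\operatorname{prox}_{\tau g^*}(y_n+\tau Lx_{n+1}).
$$

For $x,y$ in the domains,

$$
\mathcal L(x_{n+1},y_{n+1})-\mathcal L(x,y_{n+1})\le2\|\Delta y_n\|\le2\tau+\frac{\|\Delta y_n\|^2}{2\tau}.
$$

Inequality (3) now holds with $r_n=\Delta y_n/\tau$. Adding and summing gives

$$
\frac1N\sum_{n=1}^N\big[\mathcal L(x_n,y)-\mathcal L(x,y_n)\big]\le2\tau+\frac1{2\tau N}=\frac2{\sqrt N}.
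$$

The choice $y=y^*$ bounds the dual error of $\tilde y_N$. The choice $x=x^*$ gives $\frac1N\sum_nf(x_n)+g(L\tilde x_N)\le P^*+2/\sqrt N$. Since $g$ is $1$-Lipschitz and $\frac1N\sum_n\|x_n-\tilde x_N\|\le1$, some $x_n$ has primal error at most $1+2/\sqrt N$. The values $P(x_n)$ are available from the oracle. ∎

## 4 A Lower Bound for Admissible Runs

**Theorem 4.1.** For every $\rho\ge0$ and $N\ge1$ there is a random instance of $\mathcal S_\rho$, of dimension $O(N^3\log 2N)$ and with a fixed diagonal $L$, with the following properties.

1. For every realization and every $s\in(0,\frac12]$, the run with $\sigma=\tau=s$ and $a_n\equiv0$ is admissible.
2. Every method making $N$ calls satisfies, with probability at least $\frac12$,

$$
P(\hat x)-P^*\ge\frac1{32000}\Big(\frac1N+\min\Big\{\rho,\frac1{\sqrt N}\Big\}\Big).
$$

The instance has two blocks. In the first, Algorithm 1 circles slowly around a known point $e_1$, and staying away from $e_1$ costs about $N^{-1/2}$. In the second, it finds a hidden direction $v$, which no method can find in $N$ calls. A bump of height about $\rho$ penalizes approaching $e_1$ before $v$ has been found. Algorithm 1 avoids the bump because it circles long enough.

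### 4.1 The instance

Set

$$
K=25N,\qquad\mu=\frac1{16K},\qquad\varepsilon=\frac{\sqrt\mu}3=\frac1{60\sqrt N},\qquad\gamma=\frac1{\sqrt{2K}},\qquad\delta=\mu\gamma.
$$

Let $v_1,\dots,v_{2K}$ be a uniformly random orthonormal family in $\mathbb R^d$. Put $v=\gamma\sum_jv_j$, a unit vector, and write $w^{(j)}=\langle w,v_j\rangle$.

The variables are $x=(u,w)$ and $y=(p,z)$, both in $\mathbb R^2\times\mathbb R^d$. Let $U,V\subset\mathbb R^2$ be the closed discs of radius $2$ centred at the basis vectors $e_1$ and $e_2$, respectively. Let

$$
W=\{w:\ \|w\|\le1,\ \ w^{(1)}\ge\gamma,\ \ w^{(2j+1)}\ge w^{(2j)}-\delta\ \ (1\le j<K)\},
$$

$$
Z=\{z:\ \|z\|\le1,\ \ z^{(2j-1)}+z^{(2j)}\le\delta\ \ (1\le j\le K)\}.
$$

Define the bump

$$
\beta(u,w)=\frac\rho2\Big(\frac1{64}-\|u-e_1\|^2-\big(\langle w,v\rangle-\tfrac12\big)_+^2\Big)_+.
$$

Take $L(u,w)=(\varepsilon u,w)$ and

$$
f=\iota_{U\times W}-\varepsilon\langle u,e_2\rangle+\frac\mu2\|w\|^2+\beta,\qquad g^*=\iota_{V\times Z}+\varepsilon\langle e_1,p\rangle+\frac\mu2\|z\|^2.
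$$

On the domains,

$$
\mathcal L=\varepsilon\langle u-e_1,p-e_2\rangle+\mathcal M(w,z)+\beta(u,w),\qquad\mathcal M(w,z)=\frac\mu2\|w\|^2+\langle w,z\rangle-\frac\mu2\|z\|^2.
$$

The function $\beta+\frac\rho2\|\cdot\|^2$ is a maximum of two convex functions, so $f$ is $\rho$-weakly convex.

The domains lie in balls of radius $R=\sqrt{10}$. The instance in Theorem 4.1 is $R^{-2}\mathcal L(Rx,Ry)$. This rescaling preserves $L$, $\rho$, admissibility and the information in a call, and it divides errors by $10$. We work with the unscaled instance.

**Lemma 4.2.** Let $(w^*,z^*)$ be the saddle point of $\mathcal M$ on $W\times Z$. Then $\langle w^*,v\rangle\ge\frac34$, and $\big((e_1,w^*),(e_2,z^*)\big)$ is a saddle point of $\mathcal L$. If $\langle w,v\rangle\le\frac14$, then

$$
P(u,w)-P^*\ge\frac\mu8+2\varepsilon\|u-e_1\|+\frac\rho2\Big(\frac1{64}-\|u-e_1\|^2\Big)_+\ge\frac\mu8+\min\Big\{\frac\rho{128},\frac\varepsilon4\Big\}.\tag{5}
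$$

*Proof.* We have $v\in W$, and $\langle v,z\rangle\le\gamma K\delta=\mu/2$ for $z\in Z$. Hence

$$
\max_{Z}\mathcal M(w^*,\cdot)\le\max_Z\mathcal M(v,\cdot)\le\mu.
$$

For every choice of signs, $\gamma\sum_{j=1}^K\pm(v_{2j-1}-v_{2j})$ is a unit vector in $Z$. Testing with these vectors gives

$$
\sum_{j=1}^K\big|w^{*(2j-1)}-w^{*(2j)}\big|\le\frac{3\mu}{2\gamma}=3\mu K\gamma.
$$

Together with the constraints of $W$, this shows $w^{*(j)}\ge\gamma-3\mu K\gamma-K\delta=\frac34\gamma$ for every $j$. Thus $\langle w^*,v\rangle\ge\frac34$.

The stated pair is a saddle point of $\mathcal L-\beta$. Since $\beta\ge0$ and $\beta(e_1,w^*)=0$, it is also a saddle point of $\mathcal L$.

On $U\times W$ we have $P=2\varepsilon\|u-e_1\|+\max_Z\mathcal M(w,\cdot)+\beta$. The middle term is $\mu$-strongly convex, with minimum $P^*$ at $w^*$. Since $\|w-w^*\|\ge\frac12$, the first inequality of (5) follows. For the second, the function $2\varepsilon t+\frac\rho2(\frac1{64}-t^2)_+$ is concave on $[0,\frac18]$ and increasing afterwards, so its minimum is at $t=0$ or $t=\frac18$. ∎

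### 4.2 The run is admissible

**Lemma 4.3.** Let $s\in(0,\frac12]$. Run Algorithm 1 on the convex-concave function $\mathcal L-\beta$ with $\sigma=\tau=s$ and $a_n\equiv0$. Then $\beta(x_n)=0$ for every $n$, and the same sequence is an admissible run for $\mathcal L$.

*Proof.* The two blocks evolve independently. Put $T=7/(s\mu)$.

*The first block, for $n\le T$.* Let $h=s\varepsilon$, $\xi_n=u_n-e_1$ and $\eta_n=p_{n+1}-e_2$. Without the constraints $U$ and $V$, the iteration is

$$
\xi_{n+1}=\xi_n-h\eta_n,\qquad\eta_{n+1}=h\xi_n+(1-2h^2)\eta_n,\qquad\xi_0=-e_1,\quad\eta_0=-e_2-he_1.
$$

Direct expansion shows that each step multiplies both

$$
\|\xi_n\|^2+\|\eta_n\|^2-2h\langle\xi_n,\eta_n\rangle\qquad\text{and}\qquad\det(\xi_n,\eta_n)
$$

by $1-h^2$. Their initial values are $2-h^2$ and $1$.

Since $h\le\frac12$, the first quantity gives $\|\xi_n\|,\|\eta_n\|\le2$. So the unconstrained iterates lie in the discs and are the actual iterates. For $n\le T$, the second quantity gives

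$$
2\|\xi_n\|\ge(1-h^2)^n\ge1-Th^2=1-\frac{7s}9\ge\frac12.
$$

Thus $\|u_n-e_1\|\ge\frac14$, and $\beta(x_n)=0$.

*The second block, for $n\ge T$.* We use the proximal point form of the algorithm [14]. Let $\zeta_n=(w_n,z_{n+1})$ and $\zeta^*=(w^*,z^*)$, and define

$$
H=\begin{pmatrix}I&-sI\\-sI&I\end{pmatrix},\qquad\mathcal A(w,z)=\big(\mu w+z+N_W(w),\ \mu z-w+N_Z(z)\big),
$$

where $N_W,N_Z$ are the normal cones. The optimality conditions read $H(\zeta_n-\zeta_{n+1})\in s\mathcal A\zeta_{n+1}$. The operator $\mathcal A$ is $\mu$-strongly monotone, $0\in\mathcal A\zeta^*$, and $\frac12I\preceq H\preceq\frac32I$.

Consequently $Q_n=\langle H(\zeta_n-\zeta^*),\zeta_n-\zeta^*\rangle$ satisfies

$$
Q_n-Q_{n+1}\ge2s\mu\|\zeta_{n+1}-\zeta^*\|^2\ge s\mu\,Q_{n+1}.
$$

Since $\zeta_0=0$, we have $Q_0\le3$. Also $\log(1+s\mu)\ge\frac67s\mu$. For $n\ge T$ it follows that

$$
\|w_n-w^*\|^2\le6(1+s\mu)^{-n}\le6e^{-6}<\frac1{64}.
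$$

Hence $\langle w_n,v\rangle\ge\frac58$, and again $\beta(x_n)=0$.

Finally, (2) holds for $\mathcal L-\beta$ by convexity. Adding $\beta$ changes its left side by $\beta(x_{n+1})-\beta(x)\le0$. So (2) holds for $\mathcal L$, and the dual steps are unchanged. ∎

### 4.3 The oracle hides the direction $v$

For $1\le k\le N$, obtain $W_k\supset W$ by keeping only the linking constraints with $j<k$. Obtain $Z_k\supset Z$ by keeping only those with $j\le k$. The norm constraints and $w^{(1)}\ge\gamma$ are retained.

Define $f_k$ and $g_k^*$ like $f$ and $g^*$, using these sets and replacing $\beta$ by

$$
\beta_0(u)=\frac\rho2\Big(\frac1{64}-\|u-e_1\|^2\Big)_+.
$$

Then $f_k$ depends only on $v_1,\dots,v_{2k-1}$, and $g_k^*$ only on $v_1,\dots,v_{2k}$.

A global minimizer of $f-\phi$ could in principle leave the bump by moving along $v$, and so reveal $v$. The next lemma shows that leaving through the first block is always preferred.

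**Lemma 4.4.** Let $\phi\in\Phi$, and let $(u',w')$ be the first minimizer of $f_k-\phi$. If $w'\in W$ and $\langle w',v\rangle\le\frac14$, then $(u',w')$ is the first minimizer of $f-\phi$, and the minimum values agree.

*Proof.* On their respective domains,

$$
F:=f-\phi=A(u)+B(w)+\beta(u,w),\qquad F_k:=f_k-\phi=A(u)+B(w)+\beta_0(u).
$$

Here $A-a\|\cdot\|^2$ and $B-(a+\frac\mu2)\|\cdot\|^2$ are linear. By separability, $w'$ minimizes $B$ over $W_k$, and hence over $W$.

Let $(u,w)$ be the first minimizer of $F$. We claim that $\beta(u,w)=\beta_0(u)$. Otherwise $\|u-e_1\|<\frac18$ and $\langle w,v\rangle>\frac12$.

Suppose $a\le0$. The first minimizer $\bar u$ of the concave function $A$ over $U$ lies on the boundary of $U$, where the bump vanishes. Thus $F(\bar u,w)\le F(u,w)$, and equality must hold. Then $u$ also minimizes $A$, so $(\bar u,w)$ is a minimizer of $F$ that precedes $(u,w)$. This is a contradiction.

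Suppose $a>0$, and write $A=a\|\cdot-c\|^2+\text{const}$. Let $\bar u$ be a point nearest to $c$ on the circle of radius $\frac18$ about $e_1$. If $c$ is outside this circle, then $\|\bar u-c\|\le\|u-c\|$. Otherwise $\|\bar u-c\|\le\frac18$. In both cases $A(\bar u)\le A(u)+a/64$. Strong convexity of $B$ on $W$ gives

$$
B(w)\ge B(w')+a\|w-w'\|^2\ge B(w')+\frac a{16}.
$$

Since $\beta(\bar u,w')=0$, we get $F(\bar u,w')<F(u,w)$, again a contradiction.

The claim now gives

$$
F(u,w)=F_k(u,w)\ge F_k(u',w')=F(u',w')\ge F(u,w).
$$

So both points minimize both functions. Each is a first minimizer, so they coincide. ∎

*Proof of Theorem 4.1.* Lemmas 4.2 and 4.3 give membership in $\mathcal S_\rho$ and assertion 1.

For assertion 2, fix the random seed of the method. Consider the simulated interaction in which call $k$ is answered using $f_k$ and $g_k^*$. Let $w'_k$ and $z'_k$ be the second components of the returned minimizers, and let $\hat w$ be that of the primal output. By induction:

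- the $k$th query depends only on $v_1,\dots,v_{2k-2}$;
- $w'_k$ depends only on $v_1,\dots,v_{2k-1}$;
- $z'_k$ depends only on $v_1,\dots,v_{2k}$;
- $\hat w$ depends only on $v_1,\dots,v_{2N}$.

Let $G$ be the event that each of these $2N+1$ vectors $q$ satisfies $|\langle q,v_j\rangle|\le\frac\delta2\|q\|$ for all $j$ beyond its listed range. Given $v_1,\dots,v_m$, each later $v_j$ is uniform on the unit sphere of their orthogonal complement. So (1) gives

$$
\mathbb P(G^c)\le4K(2N+1)\,e^{-(d-2K)\delta^2/8}.
$$

Since $\delta^{-2}=512K^3$, this is at most $\frac12$ for some $d=O(N^3\log2N)$.

On $G$, the omitted constraints hold, so $w'_k\in W$ and $z'_k\in Z$. Moreover, any $w$ with $\|w\|\le1$ and $|w^{(j)}|\le\delta/2$ for all $j>2N$ satisfies

$$
\langle w,v\rangle\le\gamma\sqrt{2N}+\gamma K\delta=\frac15+\frac\mu2\le\frac14.\tag{6}
$$

By Lemma 4.4, all simulated answers for $f$ are the true answers. The same holds for $g^*$, because $g_k^*\le g^*$ with equality at the returned point. Thus on $G$ the simulated and true interactions coincide.

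Either $\|\hat w\|>1$ and $P(\hat x)=+\infty$, or (6) applies to $\hat w$ and (5) holds. Dividing (5) by $10$ gives the stated bound. ∎

The same instance shows that the term $\rho$ cannot be removed for averaged iterates, even when $N$ exceeds $\rho^{-2}$.

**Corollary 4.5.** There is a universal $n_0$ such that, for all $n\ge n_0$ and $\rho\ge0$, the supremum over $\mathcal R_\rho$ of $P(\tilde x_n)-P^*$ has order $1/n+\rho$. Here $\sigma=\tau=\frac12$ and all $a_k=0$.

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take the instance with $N=2n$. Since $L$ is fixed, $\tilde x_n$ can be computed with $N$ calls. By the preceding proof, some realization has $\langle\tilde w_n,v\rangle\le\frac14$.

The run is also the run for $\mathcal L-\beta$. Theorem 3.1 for that convex problem gives $2\varepsilon\|\tilde u_n-e_1\|\le20/n$ in unscaled variables. Hence $\|\tilde u_n-e_1\|^2\le\frac1{128}$ for $n\ge n_0$. The first inequality of (5) then bounds the unscaled error below by $\mu/8+\rho/256$. ∎

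**Remark 4.6.** Theorem 4.1 extends to any prescribed $\sigma,\tau$ with $\sigma\tau<1$, with a constant depending only on $\sigma/\tau$. Choose $\alpha,\alpha'$ with $\max\{\alpha,\alpha'\}=1$ and $\alpha/\alpha'=\sqrt{\sigma/\tau}$. The run on $\frac{\alpha\alpha'}2\mathcal L(x/\alpha,y/\alpha')$ is a rescaling of the run on $\mathcal L$ with $s=\sqrt{\sigma\tau}/2$. The modulus is multiplied by $\alpha'/(2\alpha)$, and errors by $\alpha\alpha'/2$.

**Remark 4.7.** The operator $L$ is known to the method, so preconditioning cannot help. One can even take $L=\mathrm{Id}$, by using the isometric embeddings $u\mapsto(u,0)$ and $p\mapsto(\varepsilon p,\sqrt{1-\varepsilon^2}\,p)$ into $\mathbb R^4$. The instances are also semialgebraic, so the Kurdyka–Łojasiewicz property alone gives no uniform improvement.

## 5 The Setting without Admissibility

### 5.1 The dual error

For general instances the plateau appears in the search for a multiplier, even if a primal solution is supplied. The proof uses a string-guessing argument in the spirit of [15].

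**Theorem 5.1.** For all $\rho\ge0$ and $N\ge1$,

$$
e_D(\mathcal S_\rho,N)\ge\frac1{64}\min\Big\{\rho,\frac8{\sqrt N}\Big\}.
$$

This holds already for a family in dimension $4N+1$ with common $L$, $g$, $x^*$ and $P^*$.

*Proof.* Put $K=4N$ and $\lambda=\min\{\rho,8/\sqrt N\}$. Write $x=(t_0,\dots,t_K)$, and let $Lx=(t_1,\dots,t_K)$ and $g=\|\cdot\|$. Let $C$ be the unit $\ell_1$-ball. For uniformly random $\omega\in\{\pm1\}^K$, define

$$
f_\omega(x)=\iota_C(x)-\frac\lambda4\big(t_0-\tfrac12\big)_+^2-\frac\lambda2\sum_{j=1}^K\big(\omega_jt_j-\tfrac12\big)_+^2.
$$

This function is $\lambda$-weakly convex, and it is concave on $C$. Minimizing the Lagrangian over the vertices of $C$ gives, for $\|y\|\le1$,

$$
D(y)=-\frac\lambda{16}-\Big\|y-\frac\lambda{16}\,\omega\Big\|_\infty.
$$

Since $\|\lambda\omega/16\|\le1$ and $P(e_0)=-\lambda/16$, the pair $(e_0,\lambda\omega/16)$ is a saddle point.

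At each point of $C$, at most one of the quadratic terms is nonzero. Hence $f_\omega$ is the pointwise minimum of $K+1$ functions, each equal to $\iota_C$ plus one term. Allowing both values of each sign gives $2K+1$ known candidate functions.

A query $\phi$ can be answered as follows. Sort the candidates by their minimum value after subtracting $\phi$, and break ties by their first minimizers. Go down the list, reading signs of $\omega$ as needed, and stop at the first candidate that is present.

Each newly read sign ends this search with conditional probability $\frac12$. So $N$ calls read at most $2N$ signs in expectation. With probability at least $\frac12$, some sign $\omega_j$ remains unread. Conditionally on everything read, $\omega_j\langle\hat y,e_j\rangle\le0$ with probability at least $\frac12$. In that case the dual error is at least $\lambda/16$. ∎

### 5.2 The primal error

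For general instances the primal error has a floor, and its constant can be found exactly. We hide the solution at the tip of a cone over a small ball, a device familiar from lower bounds for convex bodies [16].

**Theorem 5.2.** Let $m=\min\{\rho/2,1\}$, $0<\delta<\frac12$ and $d\ge2$. There is a random instance of $\mathcal S_\rho$ with $\dim X=d+1$ and $\dim Y=1$ on which every method making $N$ calls has primal error at least $m(1-2\delta^2)$, with probability at least $1-(N+1)e^{-d\delta^2/2}$.

*Proof.* Write $x=(t,w)\in\mathbb R\times\mathbb R^d$, and let $Lx=t$ and $g=|\cdot|$. Let $B$ be the unit ball of $\mathbb R^d$ and $v$ a uniformly random unit vector. Define

$$
C_v=\{(t,w):t^2+\|w\|^2\le1,\ w\in\operatorname{conv}(\delta B\cup\{v\})\},\qquad f_v=\iota_{C_v}+\frac\rho2(1-\|x\|^2).
$$

Define $C_0$ and $f_0$ by replacing $v$ with $0$. Since $f_v\ge0=f_v(0,v)$, the pair $((0,v),0)$ is a saddle point and $P^*=0$.

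Consider a query with linear part $\alpha t+\langle q,w\rangle$, where $\langle q,v\rangle\le\delta\|q\|$. Let $(t,w)\in C_v\setminus C_0$. Choose $w'$ of norm $\delta$ with $\langle q,w'\rangle=\delta\|q\|$. Choose $t'$ with

$$
t'^2=t^2+\|w\|^2-\delta^2,
$$

taking it positive if $\alpha>0$ and negative otherwise.

The point $(t',w')$ lies in $C_0$ and has the same norm as $(t,w)$. Also $\langle q,w'\rangle\ge\langle q,w\rangle$ and $|t'|>|t|$. So $(t',w')$ is strictly better if $\alpha\ne0$. If $\alpha=0$, it is no worse and is lexicographically earlier. Therefore the answer for $f_v$ lies in $C_0$ and equals the answer for $f_0$.

Run the method against $f_0$. Its queries and its output $(\hat t,\hat w)$ are independent of $v$. By (1), with the stated probability, all queries satisfy the condition above and $\langle\hat w,v\rangle\le\delta\|\hat w\|$. The method then has the same output against $f_v$.

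If this output is outside $C_v$, its error is infinite. Otherwise the components of $\hat w$ along $v$ and orthogonal to $v$ both have norm at most $\delta$. Then

$$
P(\hat t,\hat w)=\frac\rho2\big(1-\hat t^{\,2}-\|\hat w\|^2\big)+|\hat t|\ge m\big(1-\|\hat w\|^2\big)\ge m(1-2\delta^2).\qquad∎
$$

### 5.3 The optimal rates

**Theorem 5.3.** For all $\rho\ge0$ and $N\ge1$, with universal implied constants,

$$
e_P(\mathcal R_\rho,N)\asymp e_D(\mathcal S_\rho,N)\asymp\frac1N+\min\Big\{\rho,\frac1{\sqrt N}\Big\},
$$

$$
e_D(\mathcal R_\rho,N)\asymp\frac1N,\qquad e_P(\mathcal S_\rho,N)\asymp\frac1N+\min\{\rho,1\}.
$$

Moreover, $\lim_{N\to\infty}e_P(\mathcal S_\rho,N)=\min\{\rho/2,1\}$.

*Proof.* The upper bounds follow from Theorem 3.1 and Proposition 3.2, since each iteration uses a bounded number of calls. For bounded $N$, one call minimizing $f$ and $g^*$ already gives errors at most $2$.

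Theorem 4.1 gives the lower bound for $e_P(\mathcal R_\rho,N)$. With $\rho=0$ it gives $e_P(\mathcal S_0,N)\ge c/N$ for a universal $c>0$. On $\mathcal S_0$, the exchange $(f,g^*,L)\mapsto(g^*,f,-L^*)$ swaps primal and dual errors and preserves the information in a call. Hence $e_D(\mathcal S_0,N)\ge c/N$ as well. The inclusions $\mathcal S_0\subset\mathcal R_\rho\subset\mathcal S_\rho$ supply the term $1/N$ in every case.

Theorem 5.1 gives the remaining dual bound. Letting $d\to\infty$ and then $\delta\to0$ in Theorem 5.2 gives $e_P(\mathcal S_\rho,N)\ge\min\{\rho/2,1\}$ for every $N$. Proposition 3.2 matches this value as $N\to\infty$. ∎

**Remark 5.4.** The hard instances depend on $N$, and their dimension grows with $N$. They do not exclude faster asymptotic convergence on a fixed problem. We have not optimized the constants in Theorem 4.1, and we have not analysed the algorithms of [1, Section 4], whose dual variable is itself a quadratic function.

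## References

[1] E. Bednarczuk and T. H. Tran. Primal-dual algorithms for abstract convex functions with respect to quadratic functions. arXiv:2601.07076, 2026.

[2] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40 (2011), 120–145.

[3] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. arXiv:1808.02901, 2018.

[4] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

[5] E. Bednarczuk, T. H. Tran and M. Syga. Primal-dual algorithm for weakly convex functions under sharpness conditions. arXiv:2410.20977, 2024.

[6] Z. Shumaylov, J. Budd, S. Mukherjee and C.-B. Schönlieb. Weakly convex regularisers for inverse problems: convergence of critical points and primal-dual optimisation. arXiv:2402.01052, 2024.

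[7] G. Tapia-Riera, C. Castera and N. Papadakis. On the Chambolle–Pock method for weakly convex-strongly concave problems. arXiv:2612.33527, 2026.

[8] J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

[9] Q. Wu, Z. Gu and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

[10] Y. Peng, Z. Tang and W. Jia. On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806, 2026.

[11] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. arXiv:1406.4834, 2014.

[12] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. arXiv:2002.00057, 2020.

[13] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.

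[14] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5 (2012), 119–149.

[15] G. Braun, C. Guzmán and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inform. Theory* 63 (2017).

[16] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48 (2001).
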